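# Online Estimation of Shortfall Risk and CVaR by Convex Recursions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Utility-based shortfall risk (UBSR) can be estimated from streaming samples by a stochastic approximation scheme that stores a single number. We observe that each update of this scheme is itself a convex risk measure of the stored number and the new sample, and we ask which risk measures can be estimated by recursions with this property. With one register, and under a mild continuity condition, the answer is exactly UBSR. Two registers suffice for Conditional Value at Risk (CVaR), and four suffice for every law-invariant convex risk measure. For CVaR, however, the rate is necessarily polylogarithmic. With $k\ge2$ registers and $n$ samples, we construct a coherent recursion with error $O((\log n)^{-(k-1)})$, and we prove that every convex recursion has worst-case bias $\Omega((\log n)^{-(k+6)})$. The lower bound holds even though the registers store exact real numbers and the updates may vary arbitrarily with time.

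## 1 Introduction

A risk measure used to set capital is expected to respect a few economic principles. Larger losses should require more capital, a sure loss should raise the requirement by its own amount, and diversification should not be penalized. These principles define the convex risk measures [10], and adding positive homogeneity gives the coherent ones [2]. CVaR is coherent, and UBSR is convex. In practice capital is computed from data, so the principles are honored only if the *estimator* obeys them as a function of the sample. Aichele et al. [1] recently made this point, and showed that several common estimators fail the test.

When samples arrive one at a time, one also wants to avoid storing them. For UBSR, Hegde, Menon, Prashanth and Jagannathan [13] analyze a projected version of the iteration
$$t_n=t_{n-1}+a_n\big(\ell(\xi_n-t_{n-1})-\lambda\big),\tag{1}$$
and obtain a mean-squared error of $O(1/n)$. This iteration has a feature that their analysis does not use. When $a_n\ell'\le1$, its right-hand side is monotone, convex and cash-additive in $(t_{n-1},\xi_n)$. Each update is thus a convex risk measure of two numbers, and these properties are preserved under composition. We call such schemes *convex recursions*, and we call the stored numbers *registers*. The usual stochastic approximation scheme for CVaR [3] is not a convex recursion.

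We first ask which risk measures can be estimated consistently by convex recursions. Under a mild continuity condition, one register estimates the shortfall risks and nothing else. Four registers estimate every law-invariant convex risk measure.

We then ask how fast CVaR can be estimated, and this leads to our main result. With $k\ge2$ registers, the optimal worst-case error is
$$(\log n)^{-k+O(1)},$$
where the $O(1)$ term lies between $-6$ and $1$. Consequently, bounded memory, convex updates and a polynomial rate cannot be achieved together for CVaR, although any two of them can. For UBSR, (1) achieves all three. This adds a quantitative item to the advantages of UBSR over CVaR listed in [13].

*Related work.* Recursive estimation of UBSR goes back to Dunkel and Weber [9]. Recursive estimation of CVaR is studied in [3, 7], with updates that are not convex risk measures. Coherent estimators are characterized in [1], with no constraint on memory. Shortfall risks have been characterized through invariance under randomization [21] and convexity of level sets [8], and our one-register theorem is an algorithmic counterpart of those results. Iancu et al. [14] approximate static risk measures by compositions of coherent ones on a known scenario tree, whereas our distribution is unknown.

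Our basic CVaR update is a two-point version of the dynamic program over risk levels of Pflug and Pichler [17], with the linear interpolation used by Chow et al. [6]. The gain of one logarithm per register parallels the coin problem for bounded-width branching programs [4, 19, 20], and Lemma 4 adapts an argument from that literature. Those results do not apply directly, because our registers take infinitely many values. To our knowledge, neither a consistent bounded-memory coherent recursion for CVaR nor a lower bound for such recursions was known.

Section 2 defines the risk measures and the recursions, and Section 3 formulates the two problems. Sections 4 and 5 state the results on consistency and on CVaR. Sections 6 and 7 contain the proofs, and Section 8 concludes.

## 2 Shortfall risk, CVaR and convex recursions

Throughout, $\xi$ denotes a loss, that is, $\xi=-X$ for a position $X$. Its distribution $P$ has bounded support. A law-invariant risk measure $\rho$ is nondecreasing in the loss and satisfies $\rho(\xi+c)=\rho(\xi)+c$. We regard it as a function of $P$.

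Let $\ell:\mathbb R\to\mathbb R$ be convex and nondecreasing, and let $\lambda$ be interior to its range. The UBSR is
$$\mathrm{SR}_\lambda(P)=\inf\{t:\mathbb E\,\ell(\xi-t)\le\lambda\},$$
which is the unique root of $\mathbb E\,\ell(\xi-t)=\lambda$. The CVaR at tail probability $u\in(0,1]$ is
$$\mathrm{CVaR}_u(P)=\frac{L(u)}u,\qquad L(u)=\min_{q\in\mathbb R}\{uq+\mathbb E(\xi-q)_+\}.\tag{2}$$
Equivalently, $L(u)$ is the integral of the quantile function over $[1-u,1]$; see [11]. In particular, $L(1)=\mathbb E\xi$, and $L$ is nondecreasing when $\xi\ge0$. A Bernoulli$(p)$ loss has $\mathrm{CVaR}_u=\min(1,p/u)$.

A function $f:\mathbb R^d\to\mathbb R$ is a *convex risk map* if it is convex, nondecreasing in each coordinate, and satisfies $f(s+c\mathbf 1)=f(s)+c$. It is *coherent* if it is also positively homogeneous. Such maps are 1-Lipschitz in the sup norm, and both classes are closed under composition.

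**Definition 1.** A *convex recursion with $k$ registers* consists of a deterministic $S_0\in\mathbb R^k$ and deterministic convex risk maps $F_n^j:\mathbb R^{k+1}\to\mathbb R$. It evolves by
$$S_n^j=F_n^j(S_{n-1},\xi_n),\qquad j=1,\dots,k,\tag{3}$$
and its estimate is $t_n=S_n^1$. The recursion is *coherent* if every $F_n^j$ is coherent.

If the first update ignores $S_0$, then $t_n$ is a convex (or coherent) risk map of the whole sample. In any case, if the losses $\xi_i(\theta)$ are convex in a decision parameter $\theta$, then $t_n$ is convex in $\theta$ on every sample path.

**Example 1.** Suppose $0<\mu_1\le\ell'\le L_1$, and set $a_n=1/(L_1+\mu_1n)$. Then (1) is a convex recursion with one register. For $P$ on $[0,1]$, its mean-squared error satisfies $e_n\le(1-\mu_1a_n)^2e_{n-1}+a_n^2L_1^2/4$. Since $1-\mu_1a_n=a_n/a_{n-1}$, this gives $e_n\le a_n^2L_1^2(e_0+n/4)=O(1/n)$, the rate obtained in [13].

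**Example 2.** The CVaR scheme of [3] has two registers:
$$q_n=q_{n-1}+a_n\big(\alpha^{-1}\mathbf 1\{\xi_n\ge q_{n-1}\}-1\big),\qquad t_n=t_{n-1}+a_n\big(q_{n-1}+\alpha^{-1}(\xi_n-q_{n-1})_+-t_{n-1}\big).$$
The first map is discontinuous, and the second is decreasing in $q_{n-1}$ when $\xi_n>q_{n-1}$. So this is not a convex recursion.

## 3 Problem formulation

The samples $\xi_1,\xi_2,\dots$ are i.i.d. with law $P$. A recursion is *consistent* for $\rho$ if $t_n\to\rho(P)$ in probability for every $P$ with bounded support.

*Consistency problem:* Determine which risk measures admit a consistent convex recursion with a given number of registers.

For the second problem, fix $\alpha\in(0,1)$. Define
$$\mathcal R_k(n)=\inf\ \sup_{P\text{ on }[0,1]}\mathbb E\,|t_n-\mathrm{CVaR}_\alpha(P)|,$$
where the infimum is over convex recursions with $k$ registers. The recursion may be tailored to $n$.

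*CVaR estimation problem:* Determine how $\mathcal R_k(n)$ depends on $n$ and $k$.

## 4 Consistent estimation

For one register we use the following assumption, which says that a bounded loss of vanishing probability has a vanishing effect on the risk.

**Assumption 1.** For every $y>0$, $\rho\big((1-p)\delta_0+p\delta_y\big)\to\rho(\delta_0)$ as $p\downarrow0$.

UBSR, CVaR and Value at Risk all satisfy Assumption 1.

### Main results

**Theorem 1.** *Let $\rho$ be a law-invariant risk measure satisfying Assumption 1. There is a consistent convex recursion for $\rho$ with one register if and only if $\rho$ is a UBSR.*

The proof is in Section 6.1.

**Remark 1.** The updates are not assumed to have the form (1), or to be related to one another. The proof recovers $\ell$ as a limit of averages of the updates. Some condition like Assumption 1 is needed, since the running maximum estimates the worst-case loss with one register.

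**Remark 2.** For $\alpha<1$, $\mathrm{CVaR}_\alpha$ is not a UBSR. Indeed, it assigns the same risk to a Bernoulli$(\alpha)$ loss and to the constant $1$, while every UBSR assigns strictly less risk to the former. Thus CVaR needs at least two registers.

**Theorem 2.** *Every law-invariant convex risk measure on $L^\infty$ of a standard atomless probability space has a consistent convex recursion with four registers.*

The proof is in Section 6.2, and uses the two-register CVaR recursion constructed next.

## 5 CVaR estimation

### 5.1 A coherent recursion for CVaR

We attach to each register a deterministic *level* $u\in[\alpha,1]$. Levels depend only on time, so they occupy no memory. A register with content $s$ and level $u$ is represented by the point $(u,y)$, with *ordinate* $y=us$. By (2), the aim is to bring the point at level $\alpha$ onto the graph of $L$.

The obstacle is that (2) needs a threshold $q$, and the minimizing threshold is a quantile, which is not convex in the data. We therefore never store $q$. Instead, we use the slope of the line through two registers.

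Let $a$ and $b$ be registers with distinct levels. Let $h$ be the affine function through their two points, and let $q$ be its slope. For a parameter $\eta\in(0,1/2]$ and a fresh sample $\xi$, the *elementary update* leaves $a$ unchanged and replaces $b$ by the point $(u',y')$, where
$$u'=u_b+\eta(u_a-u_b),\qquad\gamma=\tfrac12\eta|u_a-u_b|,\qquad y'=(1-\gamma)h(u')+\gamma\big[u'q+(\xi-q)_+\big].\tag{4}$$

**Lemma 1.** *The new content $y'/u'$ is a coherent risk map of $(s_a,s_b,\xi)$. Moreover, $y'$ is nondecreasing and 1-Lipschitz in $(y_a,y_b)$ for the sup norm, and it is $\gamma$-Lipschitz in $\xi$.*

The proof is in Section 7.1.

The update is monotone only because the level moves, and moving it back costs accuracy. The algorithm below nests the updates so that a large amount of learning accompanies a small net change of level.

Fix integers $N\ge16$ and $M\ge1$. Define $\theta,\eta\in(0,1)$ by $(1-\theta)^N=\theta$ and $(1-\eta)^M=1-\theta$, and set
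$$A=\frac{N\theta}{1-\theta},\qquad\kappa_r=\frac{M\eta(1-\eta)^{M-1}}{2\theta}\,A^{r-1},\qquad v=\frac{1-\alpha}{4\kappa_k},\qquad d=\theta v.\tag{5}$$

> **Algorithm 1: One epoch with $k\ge2$ registers**
>
> *Subroutines.*
> - $\mathrm{Move}_1(a,b)$: apply (4) $M$ times, with fresh samples.
> - $\mathrm{Move}_{r+1}(a,b)$: copy the point $a$ into a spare register $c$, run $\mathrm{Move}_r(b,c)$ $N$ times, and copy the point $c$ into $b$.
>
> *Epoch.* The output register $b$ has level $\alpha$.
> 1. Compute the running mean of $M$ fresh samples in a register $c$, and give it level $1$.
> 2. Replace $c$ by the point at level $\alpha+v$ on the segment from $b$ to $c$.
> 3. Run $\mathrm{Move}_{k-1}(b,c)$ $N$ times.
> 4. Copy the content of $c$ into $b$, which keeps level $\alpha$.

By induction, $\mathrm{Move}_r(a,b)$ leaves $a$ unchanged and moves the level of $b$ a fraction $\theta$ of the way to $u_a$. It uses $r+1$ registers and $N^{r-1}M$ samples. An epoch therefore uses $k$ registers, and $c$ has level $\alpha+d$ after step 3. Operations that consume no sample are merged with the preceding update. By Lemma 1, every resulting update is coherent.

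The full recursion loads $\xi_1$ into all registers and then runs *stages* $N=16,32,64,\dots$. Stage $N$ consists of $N^2$ epochs with $M=N^{2k+4}$. It does not need to know the horizon.

### 5.2 Non-asymptotic bounds for CVaR estimation

**Theorem 3.** *Let $\alpha\in(0,1)$ and $k\ge2$. There is a constant $C(\alpha,k)$ such that the coherent recursion above satisfies, for every $P$ on $[0,1]$ and every $n\ge2$,*
$$\mathbb E\,|t_n-\mathrm{CVaR}_\alpha(P)|\le\frac{C(\alpha,k)}{(\log n)^{k-1}}.$$

The proof is in Section 7.2. The next result shows that this slow rate is unavoidable, even for Bernoulli losses and even if only the bias is counted.

**Theorem 4.** *Let $\alpha\in(0,1)$. There are constants $C$ and $n_0$, depending only on $\alpha$, such that the following holds. For $n\ge n_0$ and $1\le k\le\log n$, every convex recursion with $k$ registers satisfies*
$$\sup_{0\le p\le\alpha}\Big|\mathbb E_{\mathrm{Bernoulli}(p)}[t_n]-\frac p\alpha\Big|\ge\frac1{(Ck\log n)^{k+6}}.$$

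The proof is in Section 7.3.

**Corollary 1.** *For fixed $k\ge2$, there are constants $c,C>0$ such that, for large $n$,*
$$c(\log n)^{-k-6}\le\mathcal R_k(n)\le C(\log n)^{-k+1}.$$
*An error of $O(n^{-\beta})$, for any fixed $\beta>0$, requires $\Omega(\log n/\log\log n)$ registers. For some $\beta>0$, it is achieved with $O(\log n)$ registers.*

The proof is in Section 7.4. Table 1 summarizes the results.

| Risk measure | Registers | Performance of convex recursions |
|---|---|---|
| UBSR with $\mu_1\le\ell'\le L_1$ | $1$ | error $O(n^{-1/2})$ |
| CVaR | $1$ | none is consistent |
| CVaR | fixed $k\ge2$ | optimal error between $(\log n)^{-k-6}$ and $(\log n)^{-k+1}$ |
| CVaR | $O(\log n)$ | error $O(n^{-\beta})$ for some $\beta>0$ |
| Any law-invariant convex risk measure | $4$ | a consistent one exists |

*Table 1: Memory and accuracy of convex recursions.*

### 5.3 Comparison to other CVaR estimators

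The empirical CVaR is coherent [1] and has error $O(n^{-1/2})$ [5], but it stores order $n$ samples. Schemes like Example 2 have bounded memory and reach the same rate under regularity conditions [3, 7], but their updates violate the axioms. Theorem 4 shows that no redesign of the updates can restore the axioms while keeping bounded memory and a polynomial rate.

One can also average the empirical CVaRs of mini-batches of size about $k$. This is a coherent recursion, but its worst-case bias is of order $k^{-1/2}$ however large $n$ is [16]. Theorem 3 makes the bias vanish with $k=2$. The constants in our construction are large, and we do not propose it as a practical method.

## 6 Proofs for consistent estimation

### 6.1 Proof of Theorem 1

We begin with a normalization that applies to any number of registers. Let $c_n$ be the state at time $n$ when all samples are zero. The shifted states $S_n-c_n$ follow the maps $F_n^j(s+c_{n-1},x)-c_n^j$, which are again convex risk maps. After this *centering*, $S_0=0$ and $F_n^j(0)=0$. By monotonicity and cash additivity, the registers then stay in any interval that contains $0$ and all the samples.

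**Necessity.** Consistency at $\delta_0$ gives $c_n\to\rho(\delta_0)$. The class of UBSRs is closed under adding constants, so we may center the recursion and assume $\rho(\delta_0)=0$. By cash additivity,
$$t_n=t_{n-1}+\phi_n(\xi_n-t_{n-1}),\qquad\phi_n(y)=F_n(0,y).$$
Each $\phi_n$ is convex and nondecreasing with $\phi_n(0)=0$, so $|\phi_n(y)|\le\phi_n(|y|)$.

We claim that $B_N=\sum_{n\le N}\phi_n(1)$ tends to infinity. Suppose not. Since $\rho(\delta_1)=1$, we can choose $N$ with $\sum_{n>N}\phi_n(1)<1/4$ and $t_N(1,\dots,1)>3/4$. For Bernoulli$(1/2)$ samples, $|t_n-t_{n-1}|\le\phi_n(1)$. So with probability at least $2^{-N}$ all iterates after time $N$ are below $1/4$, and with probability at least $2^{-N}$ they are all above $1/2$. This contradicts convergence to a constant.

Put $\Phi_N=B_N^{-1}\sum_{n\le N}\phi_n$, so that $\Phi_N(0)=0$ and $\Phi_N(1)=1$. Fix $P$ on $[-B,B]$ and $\varepsilon>0$, and write $\rho=\rho(P)$. The function $g_n(t)=\mathbb E\phi_n(\xi-t)$ is convex and nonincreasing, and
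$$\sum_{n\le N}\mathbb E\,g_n(t_{n-1})=\mathbb E\,t_N\in[-B,B].\tag{6}$$
Bounded convergence gives $\mathbb Et_n\to\rho$. By Jensen's inequality, $\mathbb Eg_n(t_{n-1})\ge g_n(\rho+\varepsilon)$ for all large $n$. Dividing (6) by $B_N$ yields
$$\limsup_N\mathbb E\,\Phi_N(\xi-\rho-\varepsilon)\le0.\tag{7}$$

For $y>0$, Assumption 1 provides $P_y=(1-p)\delta_0+p\delta_{y+2}$ with $p>0$ and $\rho(P_y)\le1$. Apply (7) to $P_y$ with $\varepsilon=1$. Convexity gives $\Phi_N(-2)\ge-2$, so $\Phi_N(y)$ is bounded in $N$. The convex functions $\Phi_N$ are therefore pointwise bounded. A subsequence converges locally uniformly to a convex nondecreasing $\psi$ with $\psi(0)=0$ and $\psi(1)=1$. This $\psi$ does not depend on $P$, and (7) gives $\mathbb E\psi(\xi-\rho-\varepsilon)\le0$.

For the reverse inequality, note that
$$\mathbb E\,g_n(t_{n-1})\le g_n(\rho-\varepsilon)+2\phi_n(2B+\varepsilon)\,\mathbb P(t_{n-1}<\rho-\varepsilon).$$
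The probabilities tend to zero, and $\Phi_N(2B+\varepsilon)$ is bounded. Summing and using (6) gives $\mathbb E\psi(\xi-\rho+\varepsilon)\ge0$. Letting $\varepsilon\downarrow0$, we obtain
$$\mathbb E\,\psi(\xi-\rho(P))=0\quad\text{for every }P.$$
Under $P_1$ the integrand is positive with positive probability, so $\psi$ also takes negative values. Hence $0$ is interior to the range of $\psi$, and $\rho$ is the UBSR with loss function $\psi$ and level $0$.

**Sufficiency.** After shifting $\rho$ and $\ell$ by constants, we may assume $\ell(0)=\lambda=0$. Take $t_0=0$ and
$$\phi_n(y)=\int_0^y\min\{1,\ell'_+(w)/n\}\,dw.$$
Then $t+\phi_n(x-t)$ is a convex risk map. For $P$ on $[-B,B]$ the iterates stay in $[-B,B]$, and for large $n$ we have $\phi_n=\ell/n$ on $[-2B,2B]$. From then on the recursion is a Robbins–Monro iteration with steps $1/n$ and bounded noise. Its mean field is continuous, positive to the left of $\rho(P)$ and negative to the right. It therefore converges to $\rho(P)$ almost surely [18]. ∎

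### 6.2 Proof of Theorem 2

We use the Kusuoka representation ([11, Theorem 4.62], together with [15]). It states that there is a penalty function $\beta$ with
$$\rho(P)=\sup_\nu\Big\{\int\mathrm{CVaR}_u(P)\,\nu(du)-\beta(\nu)\Big\},$$
where $\nu$ ranges over the probability measures on $(0,1]$.

Consider finite mixtures of CVaRs, with rational levels and weights, minus a rational constant. Let $\rho_1,\rho_2,\dots$ enumerate those that are at most $\rho$ everywhere. Every $\nu$ is a weak limit of such rational mixing measures that stochastically dominate it, as one sees by rounding its quantile function upward. Since $u\mapsto\mathrm{CVaR}_u(P)$ is bounded, continuous and nonincreasing, it follows that $\rho=\sup_l\rho_l$.

The recursion runs in rounds $r=1,2,\dots$. Round $r$ first lowers the output by $1/r$. Then it does the following for $l=1,\dots,r$.

1. Two registers estimate, one after another, the CVaRs appearing in $\rho_l$. They use Theorem 3 with $k=2$ on fresh samples, or the running mean when $u=1$.
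2. A third register accumulates the mixture by successive convex combinations and subtracts the constant. Call the result $\hat\rho_{l,r}$.
3. The output is replaced by its maximum with $\hat\rho_{l,r}$.

All these operations are convex risk maps. The recursion of Theorem 3 commutes with increasing affine transformations of the data. We can therefore fix the sample sizes so that $\mathbb E|\hat\rho_{l,r}-\rho_l(P)|$ is at most $2^{-r}$ times the diameter of the support of $P$. It follows that $R_r=\max_{l\le r}\hat\rho_{l,r}\to\rho(P)$ almost surely.

The output after round $r$ is $T_r=\max(T_{r-1}-1/r,R_r)$. Since $\sum_r1/r=\infty$, we get $T_r\to\rho(P)$. During round $r$ the output lies between $T_{r-1}-1/r$ and $T_r$, so the whole sequence converges. ∎

## 7 Proofs for CVaR estimation

### 7.1 Proof of Lemma 1

Since $h$ is affine with slope $q$, the update (4) can be rewritten as
$$y'=\max_{e\in\{0,1\}}\big\{(1-\gamma)h(v_e)+\gamma e\xi\big\},\qquad v_e=\frac{u'-\gamma e}{1-\gamma}.\tag{8}$$
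We have $|v_e-u'|=\gamma|u'-e|/(1-\gamma)\le\eta|u_a-u_b|$. As $\eta\le1/2$, the number $v_e$ lies between $u_a$ and $u_b$. Write $v_e=\omega u_a+(1-\omega)u_b$ with $\omega\in[0,1]$. Then
$$h(v_e)=\omega y_a+(1-\omega)y_b=\omega u_as_a+(1-\omega)u_bs_b.$$
Each expression in (8) is thus a nonnegative combination of $s_a,s_b,\xi$, with total weight $(1-\gamma)v_e+\gamma e=u'$. So $y'/u'$ is a maximum of two convex combinations, and hence is coherent. The remaining claims are immediate from (8). ∎

### 7.2 Proof of Theorem 3

We first record some facts about the parameters in (5). Since $(7/8)^{16}<1/8$, we have $\eta\le\theta\le1/8$, and hence
$$A\ge N\log\tfrac1{1-\theta}=\log\tfrac1\theta\ge2.$$
As $N\to\infty$, $\theta\sim(\log N)/N$ and $A\sim\log N$. Also $\theta\le M\eta\le\log\frac1{1-\theta}\le1$ and $M\eta(1-\eta)^{M-1}\le1-(1-\eta)^M=\theta$. These bounds give $1/4\le\kappa_1\le1/2$.

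The *mean dynamics* is Algorithm 1 with $(\xi-q)_+$ replaced by $\mathbb E(\xi-q)_+$ in (4), and with the running mean replaced by $\mathbb E\xi$. In both the true and the mean dynamics, all contents stay in $[0,1]$. The next lemma shows that each layer of nesting multiplies the gain per unit change of level by $A$.

**Lemma 2.** *In the mean dynamics, let $\mathrm{Move}_r(a,b)$ start from $y_a\ge\hat y_a$ and $y_b\ge\hat y_b$, and put $\Lambda=|u_a-u_b|$. Suppose $\Delta\ge0$ satisfies*
$$\max(\hat y_a,\hat y_b)+2\kappa_r\Lambda\Delta\le L(\alpha)-\Delta.$$
*Then the move ends with $y_b\ge(1-\theta)\hat y_b+\theta\hat y_a+\kappa_r\theta\Lambda\Delta$.*

**Proof.** Consider a point that repeatedly moves a fraction $\zeta$ of the way toward a fixed point, starting at distance $\Lambda$. Suppose each step changes a lower bound $\hat y$ on its ordinate to $(1-\zeta)\hat y+\zeta\hat y_*+\kappa\zeta\Lambda'\Delta$. Here $\Lambda'$ is the distance before the step, and $\hat y_*$ is the lower bound for the fixed point. After $m$ steps the bound is
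$$\hat y^{(m)}=(1-\zeta)^m\hat y^{(0)}+\big(1-(1-\zeta)^m\big)\hat y_*+m\zeta(1-\zeta)^{m-1}\kappa\Lambda\Delta.\tag{9}$$
The last term is at most $\kappa\Lambda\Delta$.

Let $r=1$. By (2), $u'q+\mathbb E(\xi-q)_+\ge L(u')\ge L(\alpha)$. So if $\hat h\le\min\{h(u'),L(\alpha)-\Delta\}$, then $y'\ge\hat h+\gamma\Delta$. This is a step of the above type with $\zeta=\eta$ and $\kappa=1/2$. Since $1/2\le2\kappa_1$, every bound in (9) is at most $L(\alpha)-\Delta$, so the step applies each time. Taking $m=M$ proves the claim.

For $r+1$, apply (9) to the spare register, with $\zeta=\theta$, $\kappa=\kappa_r$, $\hat y^{(0)}=\hat y_a$ and $\hat y_*=\hat y_b$. Each inner call satisfies the hypothesis of the lemma, because $\kappa_r+2\kappa_r\le2\kappa_{r+1}$. At $m=N$ we have $(1-\theta)^N=\theta$ and $N\theta(1-\theta)^{N-1}\kappa_r=\theta\kappa_{r+1}$, which is the claim. ∎

**Lemma 3.** *Let $y^{(m)}$ be the ordinate of the output after $m$ epochs of the true dynamics, with fixed $N$ and $M$. Then*
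$$\mathbb E|y^{(m)}-L(\alpha)|\le\Big(1-\frac d4\Big)^m\mathbb E|y^{(0)}-L(\alpha)|+\frac2{\kappa_k}+\frac{2mN^{k-1}}{\sqrt M}.\tag{10}$$

**Proof.** First consider one epoch of the mean dynamics, which takes the output ordinate from $y$ to $y^+$.

*Error from below.* Let $g=(L(\alpha)-y)_+$. Since $\mathbb E\xi\ge L(\alpha)$, both points have ordinate at least $L(\alpha)-g$ after step 2. Step 3 performs the computation of $\mathrm{Move}_k(a,b)$, where $a$ is the point produced in step 2. Because $2\kappa_kv\le1$, Lemma 2 applies with $\Delta=g/2$. It gives $y_c\ge L(\alpha)-g+\kappa_kdg/2$. Step 4 gives $y^+=y_c-ds_c\ge y_c-d$. Hence
$$(L(\alpha)-y^+)_+\le(1-\kappa_kd/2)\,g+d.$$

*Error from above.* Let $g'=(y-L(\alpha))_+$. Let $q^*$ attain the minimum in (2) at $u=\alpha$, and put $\bar L(u)=uq^*+\mathbb E(\xi-q^*)_+$. After steps 1 and 2, both points lie on or below the line $\bar L+g'$. Elementary updates preserve this property: by Lemma 1 we may raise $h$ to $\bar L+g'$, and (4) then returns $\bar L(u')+(1-\gamma)g'$. Therefore
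$$y^+\le\frac\alpha{\alpha+d}\big(\bar L(\alpha+d)+g'\big)\le L(\alpha)+(1-d)g'.$$
Iterating the two bounds, and using $\kappa_k\ge1/2$, gives the first two terms of (10) for the mean dynamics.

*Sampling noise.* Start the true and the mean dynamics from the same state. Let $D$ be the largest absolute difference between corresponding ordinates. Operations that use no sample do not increase $D$. Step 1 increases $\mathbb ED$ by at most $M^{-1/2}$.

For a call of $\mathrm{Move}_1$, condition on the past and compare the true call with a mean call started from the true state. By Lemma 1, each true update equals a 1-Lipschitz mean update plus centered noise bounded by $\gamma\le\eta$. The final difference therefore has second moment at most $M\eta^2\le1/M$. The mean call is also 1-Lipschitz in its starting ordinates. So this call increases $\mathbb ED$ by at most $M^{-1/2}$ as well.

An epoch contains $N^{k-1}+1\le2N^{k-1}$ such blocks of samples, which gives the last term of (10). ∎

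We now prove the theorem. In stage $N$, the last term of (10) is at most $2/N$, and $\kappa_k$ is of order $(\log N)^{k-1}$. Also, $N^2d$ is of order $N(\log N)^{2-k}$, so $(1-d/4)^{N^2}=O(1/N)$. The expected error at the end of stage $N$ is therefore $O((\log N)^{1-k})$. By (10), a bound of the same order holds throughout the next stage.

At most $4N^{3k+5}$ samples have been used by the end of stage $N$. So if time $n$ falls in stage $N$, then $\log n=O(\log N)$. Dividing the ordinate error by $\alpha$ completes the proof. ∎

### 7.3 Proof of Theorem 4

Subgradients of the updates define a Markov chain on the registers that runs backward in time. We follow a smoothed version of the register values along this chain. If the bias is small, this process is, up to a constant, a difference of two small nonnegative supermartingales that take few values, so it barely moves. An anti-concentration argument shows that the samples force it to move.

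We first state and prove two lemmas. The first adapts to supermartingales the collision and interleaving argument of Brody and Verbin [4] and Steinberger [19]. That argument also underlies the level-one Fourier bound of Steinke, Vadhan and Wan [20].

**Lemma 4.** *Let $W_0,\dots,W_n$ be a supermartingale in $[0,H]$, with $W_0$ deterministic. Suppose each $W_t$ takes at most $K$ values. Then, for every integer $m\ge2$,*
$$\sum_{t=1}^n\mathbb E|W_t-W_{t-1}|\le(5m)^{K-1}\big(W_0+H(n+1)^{K+1}2^{1-m}\big).$$

**Proof.** We use induction on $K$. For $K=1$ the sequence is deterministic and nonincreasing, so the sum is at most $W_0$. Let $K\ge2$, and write $Q=W_0+H(n+1)^{K+1}2^{1-m}$.

We may replace $W$ by the Markov chain with the same laws of consecutive pairs, which is again a supermartingale. Let $V_t$ be the support of $W_t$. Put $d_t(w)=w-\mathbb E[W_t\mid W_{t-1}=w]\ge0$ and
$$f=W_n+\sum_td_t(W_{t-1}).$$
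Then $0\le f\le(n+1)H$ and $\mathbb Ef=W_0$.

Independently for each $t$, draw two independent random maps $V_{t-1}\to V_t$, each realizing the transition law. Let $\varphi_t^+$ and $\varphi_t^-$ be their pointwise maximum and minimum. With independent fair signs $\sigma_t$, realize the chain as $W_t=\varphi_t^{\sigma_t}(W_{t-1})$. Given the maps and signs up to time $t$, the mean of $f$ is $W_t+\sum_{s\le t}d_s(W_{s-1})$. Therefore
$$2\,\mathbb E[\sigma_tf]=\mathbb E\big[(\varphi_t^+-\varphi_t^-)(W_{t-1})\big]\ge\mathbb E\big|W_t-\mathbb E[W_t\mid W_{t-1}]\big|,$$
and so
$$\sum_t\mathbb E|W_t-W_{t-1}|\le W_0+2\sum_t\mathbb E[\sigma_tf].\tag{11}$$

Now condition on all the maps. Call $t$ *active* if $\varphi_t^+\ne\varphi_t^-$. Other times contribute zero to the last sum in (11). At an active time, at least one of the two maps has an image of size at most $K-1$. Otherwise both would be bijections onto $V_t$, so their values would have the same sum, and $\varphi_t^+\ge\varphi_t^-$ would force equality.

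Distribute the active times cyclically among $m$ classes. Fix a nonempty class $t_1<\dots<t_p$, and let $\mathcal G$ be generated by the maps and the signs outside this class. There are $m-1$ active times between $t_l$ and $t_{l+1}$. So, outside an event of probability at most $n2^{1-m}$, there are $\mathcal G$-measurable times $s_l\in(t_l,t_{l+1})$, for $1\le l<p$, at which the selected map has at most $K-1$ values. In that case put $s_0=0$, $W'_p=0$, and
$$W'_l=\mathbb E\Big[W_n+\sum_{t>s_l}d_t(W_{t-1})\,\Big|\,\mathcal G,W_{s_l}\Big],\qquad0\le l<p.$$

Given $\mathcal G$, the martingale $\mathbb E[f\mid\mathcal G,\sigma_{t_1},\dots,\sigma_{t_l}]$ equals $W'_l$ plus a nondecreasing process that runs from $0$ to $f$. Hence $W'$ is a supermartingale in $[0,(n+1)H]$. It starts at $\mathbb E[f\mid\mathcal G]$ and takes at most $K-1$ values at each time. The induction hypothesis gives
$$\sum_l\mathbb E[\sigma_{t_l}f\mid\mathcal G]\le\mathbb E[f\mid\mathcal G]+(5m)^{K-2}\big(\mathbb E[f\mid\mathcal G]+H(n+1)^{K+1}2^{1-m}\big).$$

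On the exceptional event, the left side is at most $n(n+1)H$. Each class thus contributes at most $2(5m)^{K-2}Q$ in expectation. By (11), the total is at most $\big(1+4m(5m)^{K-2}\big)Q\le(5m)^{K-1}Q$. ∎

From now on, $x\in\{0,1\}^n$ has i.i.d. Bernoulli$(\alpha)$ coordinates. Its *thinning* $z$ keeps each coordinate independently with probability $\delta$, and sets the others to zero. Thus $z$ has i.i.d. Bernoulli$(\delta\alpha)$ coordinates. The second lemma is a variant of the read-$k$ tail bound of [12], proved by the same entropy argument.

**Lemma 5.** *For every $g:\{0,1\}^n\to[0,1]$,*
$$\mathbb P\big(|\mathbb E[g(z)\mid x]-\mathbb Eg(z)|\ge\tfrac14\big)\le2e^{-1/(8\delta)}.$$

**Proof.** Let $B$ be an event of positive probability determined by $x$. The law of $x$ given $B$ has relative entropy $\log(1/\mathbb P(B))$ with respect to the law of $x$. The chain rule splits this into nonnegative terms, one for each coordinate. By convexity, the relative entropy of the marginal on a set of coordinates is at most the sum of the corresponding terms. Averaging over the set of kept coordinates and applying Pinsker's inequality gives
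$$|\mathbb E[g(z)\mid B]-\mathbb Eg(z)|\le\sqrt{\tfrac\delta2\log\tfrac1{\mathbb P(B)}}.$$
Apply this to the upper and the lower deviation event. ∎

We turn to the theorem. Let $\epsilon$ be the supremum in its statement. We may assume $\epsilon\le1/24$. Below, $c$ and $C$ are positive constants depending only on $\alpha$, and $n$ is sufficiently large in terms of $\alpha$.

#### Step 1: Reduction to small weights

Center the recursion as in Section 6.1. The case $p=0$ shows that this changes the estimate by at most $\epsilon$, so the bias is now at most $2\epsilon$.

Next, run $n$ independent copies in succession, resetting the registers to zero between copies. Keep the running average of their outputs in one extra register. This does not change the bias. Resetting is not cash-additive, but from here on we use only that each update is convex, nondecreasing, 1-Lipschitz in the sup norm, and zero at zero.

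Rename $k+1$ as $k$, and $n^2$ as $n$. We still have $k\le\log n$, and it suffices to prove
$$\epsilon\ge(Ck\log n)^{-(k+5)}.\tag{12}$$
The output $T=S_n^1$ is now $n^{-1/2}$-Lipschitz in each sample. On inputs from $\{0,1\}^n$, all registers lie in $[0,1]$.

Set $\delta=1/(32\log n)$, and define
$$Y_\tau^j(x)=\mathbb E[S_\tau^j(z)\mid x],\qquad U_\tau^j(x)=1-S_\tau^j(x),\qquad Z_\tau^j=Y_\tau^j-\delta+U_\tau^j.$$
Each $Y_\tau^j$ is nondecreasing in $x$ and depends only on $x_1,\dots,x_\tau$. The bias bounds at $p=\delta\alpha$ and $p=\alpha$ give
$$\mathbb E[Z_n^1+U_n^1]=(\mathbb ET(z)-\delta)+2(1-\mathbb ET(x))\le6\epsilon.\tag{13}$$

#### Step 2: The backward chain and its cost

Fix $x$. For each $\tau$ and $j$, choose a subgradient $\big(p_\tau(j,1),\dots,p_\tau(j,k),\omega_\tau(j)\big)$ of $F_\tau^j$ at $(S_{\tau-1}(x),x_\tau)$. Its entries are nonnegative and sum to at most one. For every input $y\in\mathbb R^n$, convexity shows that the *residual*
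$$r_\tau^j(y)=S_\tau^j(y)-S_\tau^j(x)-\sum_lp_\tau(j,l)\big[S_{\tau-1}^l(y)-S_{\tau-1}^l(x)\big]-\omega_\tau(j)(y_\tau-x_\tau)\tag{14}$$
is nonnegative. Write $\bar r_\tau^j=\mathbb E[r_\tau^j(z)\mid x]$.

Define a Markov chain $J_n=1,J_{n-1},\dots,J_0$. From state $j$ at time $\tau$, it moves to $l$ with probability $p_\tau(j,l)$, and otherwise to an absorbing state $\partial$. At $\partial$, set $S$, $r$, $\omega$, $U$ and $Z$ to zero, and set $Y=\delta$. Then $Y=Z-U+\delta$ holds in every state. We write $\mathbf P$ and $\mathbf E$ for this chain, and $\mathbf E_{\tau,j}$ when it starts from $j$ at time $\tau$.

For $i\le\tau$, put $h_i(\tau,j)=\mathbf E_{\tau,j}\,\omega_i(J_i)$. Iterating (14) gives, for $\sigma<\tau$,
$$S_\tau^j(y)-S_\tau^j(x)=\sum_{\sigma<i\le\tau}h_i(\tau,j)(y_i-x_i)+\mathbf E_{\tau,j}\Big[S_\sigma^{J_\sigma}(y)-S_\sigma^{J_\sigma}(x)+\sum_{\sigma<t\le\tau}r_t^{J_t}(y)\Big].\tag{15}$$
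Taking $(\tau,j,\sigma)=(n,1,0)$ shows that the weights $w_i=h_i(n,1)$ form a subgradient of $T$ at $x$. By the Lipschitz bound of Step 1 and by $T(0)=0$,
$$0\le w_i\le n^{-1/2},\qquad\sum_iw_i\ge T(x).\tag{16}$$

Let $e=1-\sum_lp_\tau(j,l)-\omega_\tau(j)x_\tau\ge0$. Taking $y=0$ in (14), and then averaging (14) over $y=z$, gives
$$U_\tau^j\ge\sum_lp_\tau(j,l)U_{\tau-1}^l+e,\qquad Z_\tau^j=\sum_lp_\tau(j,l)Z_{\tau-1}^l+(1-\delta)e+\bar r_\tau^j.$$
Since $Z_0^j=1-\delta$, induction shows that $Z\ge0$. Since $Y_\tau^j\le S_\tau^j(x)$, we also have $Z\le1$. Along the chain, $U$ and $Z$ are therefore supermartingales in $[0,1]$, each taking at most $k+1$ values at each time. Moreover, $\mathbf E\sum_t\bar r_t^{J_t}\le Z_n^1$.

Define the *cost* of $x$ as
$$\mathcal C(x)=\mathbf E\sum_{t=1}^n\Big(\bar r_t^{J_t}+\big|Y_t^{J_t}-Y_{t-1}^{J_{t-1}}\big|\Big).$$
Apply Lemma 4 to $U$ and to $Z$, with $K=k+1$ and with its integer parameter equal to $1+\lceil(2k+4)\log_2(n+1)\rceil$. For every $x$, this gives
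$$\mathcal C(x)\le(Ck\log n)^k\,(Z_n^1+U_n^1)+2n^{-2}.\tag{17}$$

#### Step 3: Anti-concentration

The chain depends on the whole sample, so it could steer toward places where $Y$ happens not to move. We now show that, for a typical sample, no route avoids movement for long. The definitions in this step do not involve the chain.

For a function $G$ on $\{0,1\}^n$, write $D_iG(y)=G(y^{i\to1})-G(y^{i\to0})$, where $y^{i\to a}$ has its $i$-th coordinate set to $a$. Let $\mathcal B$ be the set of powers of two in $[n^{-2},1]$, so that $|\mathcal B|\le4\log n$. For $\beta\in\mathcal B$, call an index $i\le\tau$ *heavy for $(\tau,j,\beta)$* if
$$\mathbb P\big(D_iS_\tau^j(z)\ge\beta\big)\ge\tfrac12.$$
This notion is deterministic.

Call $x$ *regular at $\tau$* if, for all $i\le\tau$, all $j$ and all $\beta\in\mathcal B$, conditioning on $x$ changes this probability by less than $1/4$. Regularity at $\tau$ depends only on $x_1,\dots,x_\tau$. By Lemma 5 and a union bound over at most $n^3$ tuples, $x$ is regular at all times with probability at least $1-2/n$. If $x$ is regular at $\tau$, then:

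- **(a)** If $i$ is heavy for $(\tau,j,\beta)$, then $D_iY_\tau^j(x)=\delta\,\mathbb E[D_iS_\tau^j(z)\mid x]\ge\delta\beta/4$.
- **(b)** If $\mathbb P(D_iS_\tau^j(z)\ge\beta\mid x)\ge3/4$, then $i$ is heavy for $(\tau,j,\beta)$.

The largest atom of the Binomial$(m,\alpha)$ law is at most $C/\sqrt m$. Choose an integer $m\le Ck^4\log^2n$ for which this atom is at most $1/\big(2k(k+1)|\mathcal B|\big)$.

A *link* is a triple $(\tau,j,\beta)$ that has at least $m$ heavy indices. Its *end* $\tau^-$ is the largest time such that $(\tau^-,\tau]$ contains $m$ of them. The link is *flat* for $x$ if $x$ is regular at $\tau$ and
$$\big|Y_\tau^j(x)-Y_{\tau^-}^l(x)\big|<\delta\beta/8\quad\text{for some }l\in\{1,\dots,k,\partial\}.$$

Fix a link, a state $l$, and all coordinates of $x$ except the $m$ heavy ones in $(\tau^-,\tau]$. This fixes $Y_{\tau^-}^l$. By (a) and the monotonicity of $Y_\tau^j$, the settings of those $m$ coordinates that make the link flat through $l$ form an antichain in $\{0,1\}^m$. By the LYM inequality, the probability of an antichain is at most the largest binomial atom. Summing over $l$,
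$$\mathbb P(\text{the link is flat}\mid x_1,\dots,x_{\tau^-})\le\frac1{2k|\mathcal B|}.\tag{18}$$

Let $R=\lceil2\log_2n\rceil$. A *route* is a sequence of $R$ links, each starting at the end of the preceding one. There are at most $n(k|\mathcal B|)^R$ routes. The flatness of a link starting at $\tau$ depends only on $x_1,\dots,x_\tau$. Successive conditioning with (18) thus shows that all links of a given route are flat with probability at most $(2k|\mathcal B|)^{-R}$. Hence, with probability at least $1-1/n$, every route contains a link that is not flat.

Combining these facts with (13) and Markov's inequality, we can fix an $x$ with three properties:

1. It is regular at all times.
2. Every route contains a link that is not flat.
3. $Z_n^1+U_n^1\le12\epsilon$.

#### Step 4: A lower bound on the cost

For this $x$, we have $T(x)=1-U_n^1\ge1/2$, so $\sum_iw_i\ge1/2$ by (16). Let $w_{(1)}\ge w_{(2)}\ge\cdots$ be the sorted weights. Then $\sum_iw_i\le(1+\log n)\max_s s\,w_{(s)}$. Hence there are a set $I$ of indices and a number $b>0$ with
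$$w_i\ge b\ \text{ for }i\in I,\qquad b|I|\ge\frac1{4\log n}.$$
It follows that $b\ge1/(4n\log n)$. By (16), it also follows that $|I|\ge\sqrt n/(4\log n)\ge Rkm$. We can therefore choose at least $|I|/(2Rkm)$ disjoint time intervals, each containing exactly $Rkm$ elements of $I$.

**Claim.** *Each of these intervals contributes at least $\delta b/(32k)$ to $\mathcal C(x)$.*

Fix one such interval $E$. We may assume that
$$\mathbf E\sum_{t\in E}\bar r_t^{J_t}<\frac b{32k},\tag{19}$$
since otherwise the claim holds. We construct a route inside $E$.

Let $\tau\in E$ be such that at least $km$ elements of $I\cap E$ are at most $\tau$, and consider the largest $km$ of them. Each of these satisfies
$$b\le w_i=\sum_{j=1}^k\mathbf P(J_\tau=j)\,h_i(\tau,j).$$
By the pigeonhole principle there is a state $j$, with $\pi=\mathbf P(J_\tau=j)$, such that $\pi h_i(\tau,j)\ge b/k$ for at least $m$ of these indices. Since $h_i\le1$ and $b\ge1/(4n\log n)$, we can choose $\beta\in\mathcal B$ with
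$$\beta\le\frac b{2k\pi}<2\beta.\tag{20}$$

Let $i$ be one of these $m$ indices, so that $h_i(\tau,j)\ge2\beta$. Put $G(y)=\mathbf E_{\tau,j}\sum_{t=i}^\tau r_t^{J_t}(y)\ge0$. Apply (15) with $\sigma=i-1$ to $z^{i\to1}$ and to $z^{i\to0}$, and subtract. The states at time $i-1$ agree, so
$$D_iS_\tau^j(z)=h_i(\tau,j)+G(z^{i\to1})-G(z^{i\to0})\ge2\beta-G(z^{i\to0}).$$

By (19) and (20), $\mathbb E[G(z)\mid x]\le b/(32k\pi)<\beta/8$. Given $x$, the coordinates of $z$ are independent, and $z_i=0$ with probability at least $1/2$. Hence $\mathbb E[G(z^{i\to0})\mid x]\le\beta/4$. Markov's inequality now gives $\mathbb P(D_iS_\tau^j(z)\ge\beta\mid x)\ge3/4$. By (b), the index $i$ is heavy.

Thus $(\tau,j,\beta)$ is a link. Its interval $(\tau^-,\tau]$ lies in $E$ and contains at most $km$ elements of $I$. Starting at the right endpoint of $E$ and repeating this construction $R$ times produces a route inside $E$.

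One link $(\tau,j,\beta)$ of this route is not flat. On the event $J_\tau=j$, the process $Y$ therefore moves by at least $\delta\beta/8$ between times $\tau$ and $\tau^-$, whatever the value of $J_{\tau^-}$. By (20), its expected variation over $E$ is at least $\pi\delta\beta/8\ge\delta b/(32k)$. This proves the claim.

Summing the claim over the intervals gives
$$\mathcal C(x)\ge\frac{|I|}{2Rkm}\cdot\frac{\delta b}{32k}\ge\frac c{k^6\log^5n}.$$
On the other hand, (17) and property 3 give $\mathcal C(x)\le12\epsilon\,(Ck\log n)^k+2n^{-2}$. Since $k\le\log n$, the term $2n^{-2}$ is negligible for large $n$. Enlarging $C$ yields (12). ∎

### 7.4 Proof of Corollary 1

The bounds for fixed $k$ are Theorems 3 and 4. If the error is $O(n^{-\beta})$ and $k\le\log n$, then Theorem 4 gives $(k+6)\log(C\log^2n)\ge\beta\log n-O(1)$. Hence $k=\Omega(\log n/\log\log n)$.

For the last statement, use Algorithm 1 with $N=16$. Then $2\le A\le3$, so $2^{k-3}\le\kappa_k\le3^k$. Run $m=\lceil4k/d\rceil$ epochs with $M=m^232^{2k}$. By (10), the error is $O(2^{-k})$. The number of samples used is at most $C_0^k$, for a constant $C_0>1$ depending only on $\alpha$. Take $k=\lfloor\log n/\log C_0\rfloor$ and ignore the remaining samples. ∎

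## 8 Concluding Remarks and Future Work

We studied online estimators whose updates obey the axioms of the risk measures they estimate. Under Assumption 1, one register characterizes UBSR, and four registers suffice for every law-invariant convex risk measure. For CVaR, two registers are necessary and sufficient for consistency, but with $k$ registers the optimal error is only $(\log n)^{-k+O(1)}$.

Several questions remain open. First, the exponents in Theorems 3 and 4 differ by seven, and we have not determined the exact one. Second, we do not know whether two or three registers would suffice in Theorem 2. Third, it would be useful to characterize the risk measures that admit a polynomial rate with boundedly many registers. This class contains more than shortfall risks: the expected maximum of two independent losses can be estimated at rate $n^{-1/2}$ with two registers. Finally, Theorem 4 requires every update to be convex and monotone. We do not know whether it extends to recursions with Lipschitz updates in which only the final estimate must be a convex risk map of the sample.
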